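# On the Sample Complexity of Estimating the Optimal Adversarial Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal adversarial risk is the benchmark against which a defense is judged. Without an attack, the optimal risk of a $d$-dimensional linear problem can be estimated from $O(\sqrt d)$ samples, far fewer than learning requires. This paper determines how much of that saving survives an attack, in Gaussian classification and Gaussian linear regression. For every attack norm invariant under permutations and sign changes, we characterize the minimax error by how well the optimal risk is approximated by a function of the length and the largest coordinates of the parameter. At constant accuracy and the hardest radius, the sample complexity is $\Theta(\sqrt d)$ under $\mathcal L_2$ attacks and $\Theta(d/\log d)$ under $\mathcal L_p$ attacks for every $p\ne2$. For some norms without symmetry it is $\Theta(d)$. We also find the dependence on the radius. Under $\mathcal L_\infty$ attacks of radius $\epsilon$, it changes from $\epsilon^{-2}/\log d$ to $\epsilon^{-2}\log d$ around $\epsilon=d^{-1/4}$.

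## 1 INTRODUCTION

Small changes to an input can spoil the predictions of an accurate model (Szegedy et al., 2014), and adversarial training removes only part of the damage (Madry et al., 2018). When a trained model stays vulnerable, either the sample was too small or no robust model exists. It would be useful to tell these cases apart before paying for more data.

Let $l$ be a loss and let the attack set $K\subset\mathbb R^d$ be the closed ball of a norm. For a data distribution with parameter $\theta$, the optimal adversarial risk is
$$
F(\theta)=\inf_f\ \mathbb E_\theta\sup_{z\in K}l\big(f(x+z),y\big).
$$
Given $n$ i.i.d. samples, let $\mathcal E_n$ be the infimum of all $\alpha$ for which some estimator satisfies $P_\theta(|\widehat F-F(\theta)|\le\alpha)\ge0.9$ for every $\theta$. The sample complexity is $n^*(\alpha)=\min\{n:\mathcal E_n\le\alpha\}$.

Three lines of work bear on this quantity. The first describes optimal adversarial risks through transport or concentration and evaluates empirical versions of them (Bhagoji et al., 2019; Mahloujifar et al., 2019; Pydi and Jog, 2020). It does not determine how many samples are necessary. The second studies robust learning in Gaussian models (Schmidt et al., 2018; Dan et al., 2020; Javanmard et al., 2020; Xing et al., 2021b). It yields plug-in estimates of $F$ once there are enough data to learn a nearly optimal model. The third shows that the optimal clean risk can be estimated from order $\sqrt d$ samples when the covariance is known (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). These works leave open whether robustness can also be measured long before it can be learned. To our knowledge, $n^*$ has not been determined for any non-Euclidean attack.

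We answer this question in three steps.

First, we treat all symmetric attack norms at once. For $n\ge d^{1/2+\gamma}$, the data reveal $\|\theta\|$ and the sorted magnitudes of the largest $\Theta(n\log d)$ coordinates of $\theta$, and essentially nothing else about $F$. For $n\le d^{1/2-\gamma}$, they reveal only the largest $\Theta(n/\log d)$ magnitudes. One estimator is optimal in both regimes (Section 2).

Second, we compute $n^*$ for $\mathcal L_p$ attacks as a function of the radius. Only $p=2$ keeps the $\sqrt d$ rate at all radii (Section 3).

Third, we construct a norm for which estimating $F$ takes order $d$ samples, as many as estimating $\theta$ itself (Section 4).

The closest techniques come from functional estimation. Logarithmic gains are known for particular non-smooth functionals of a Gaussian mean (Lepski et al., 1999; Cai and Low, 2011) and for testing sparsity (Carpentier and Verzelen, 2019, 2021). Blanchard et al. (2018) found that testing the distance to an orthant is much harder than testing the distance to a ball. For discrete distributions, Valiant (2011) showed that symmetric properties can be tested essentially only through the frequent symbols. Our characterization is a Gaussian counterpart of that principle, with the sharp logarithm and with one more visible quantity, the length of $\theta$.

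Throughout, $\theta$ lies in the Euclidean unit ball $\mathbb B$, and $\sigma>0$ is a known constant. All results hold in both of the following models.

- **Classification.** The label $y$ is uniform on $\{\pm1\}$ and $x\mid y\sim N(y\theta,\sigma^2I_d)$. The loss is the 0–1 loss, and $f$ ranges over all measurable classifiers.
- **Regression.** Here $x\sim N(0,I_d)$ and $y=\theta^\top x+\varepsilon$, with independent $\varepsilon\sim N(0,v^2-\|\theta\|^2)$ and $v^2=1+\sigma^2$. Thus the scale of $y$ is known and the noise level is not. The loss is the squared loss, and $f$ ranges over linear predictors.

Constants $c,C$ depend only on $\sigma$, and on $\gamma$ and $p$ where these appear. The dimension $d$ is assumed large in terms of the fixed parameters.

## 2 SYMMETRIC ATTACKS

In this section $K$ is *symmetric*, meaning invariant under permutations and sign changes of the coordinates. Examples are $\mathcal L_p$ balls and their intersections, sums and convex hulls.

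### 2.1 Form of the optimal risk

Define the gain and the sensitivity of a linear rule $w$ by
$$
G(w,\theta)=2w^\top\theta-\|w\|^2,\qquad S(w)=\sup_{z\in K}w^\top z .
$$

**Proposition 1.** *Let $K$ be any norm ball. In classification,*
$$
F(\theta)=\Phi\big(-\operatorname{dist}(\theta,K)/\sigma\big),\qquad \operatorname{dist}(\theta,K)^2=\max_w\,(G-2S). \tag{1}
$$
*In regression,*
$$
F(\theta)=\min_w\Big\{v^2-G+S^2+2\sqrt{2/\pi}\;S\sqrt{v^2-G}\Big\}. \tag{2}
$$
*In both models, an optimal $w$ has $S(w)\le1$, and $F$ is $C$-Lipschitz on $\mathbb B$.*

The first identity in (1) is due to Bhagoji et al. (2019). The closed form in (2) appears in Javanmard et al. (2020) for $\mathcal L_2$ attacks and in Xing et al. (2021a) for $\mathcal L_2$ and $\mathcal L_\infty$ attacks.

Let $\theta^\downarrow$ list the magnitudes $|\theta_j|$ in decreasing order, and let $\theta^\downarrow_{1:k}$ be its first $k$ entries. For symmetric $K$, we have $F(\theta)=F(\theta^\downarrow)$. With suprema over $\theta,\theta'\in\mathbb B$, define
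$$
\begin{aligned}
\bar\omega(k)&=\tfrac12\sup\big\{|F(\theta)-F(\theta')|:\ \theta^\downarrow_{1:k}=\theta'^\downarrow_{1:k}\big\},\\
\omega(k)&=\tfrac12\sup\big\{|F(\theta)-F(\theta')|:\ \theta^\downarrow_{1:k}=\theta'^\downarrow_{1:k},\ \|\theta\|=\|\theta'\|\big\}.
\end{aligned}
$$
Thus $\bar\omega(k)$ is the best uniform error in approximating $F$ by a function of the $k$ largest magnitudes, and $\omega(k)$ is the best error when $\|\theta\|$ may be used too. Non-integer arguments are rounded down, and both quantities vanish for $k\ge d$.

### 2.2 An estimator

---

**Algorithm 1: Estimating the optimal adversarial risk**

**Input:** data $(x_i,y_i)_{i\le n}$, a number $\gamma\in(0,1/2)$, a large constant $C_1$.

1. Let $\mathbf y=(y_1,\dots,y_n)$. In classification, set $Z=\sum_iy_ix_i/(\sigma\sqrt n)$ and $N=n/\sigma^2$. In regression, set $Z=\sum_iy_ix_i/\|\mathbf y\|$ and $N=\|\mathbf y\|^2/v^4$.
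2. Set $W=\sqrt{\gamma\log d}$. Let $\mathcal C$ consist of all $\vartheta\in\mathbb B$ satisfying
$$\|Z-\sqrt N\vartheta\|_\infty\le C_1\sqrt{\log d},\tag{3}$$
$$\big|\|Z\|^2-d-N\|\vartheta\|^2\big|\le C_1\sqrt{d+N},\tag{4}$$
$$\frac1W\int_0^W\Big|\sum_{j=1}^d\big\{e^{t^2/2}\cos(tZ_j)-\cos(t\sqrt N\vartheta_j)\big\}\Big|\,dt\le C_1d^{(1+\gamma)/2}.\tag{5}$$

**Output:** $\widehat F=(\max_{\mathcal C}F+\min_{\mathcal C}F)/2$, or $0$ if $\mathcal C$ is empty.

---

Constraint (3) sees coordinates above $\sqrt{(\log d)/n}$. Constraint (5) counts coordinates down to size $1/\sqrt{n\log d}$, although it cannot locate them.

**Theorem 2.** *Let $n\le d$ and $\theta\in\mathbb B$. With probability at least $0.9$, for every integer $0\le k\le d$, the error $|\widehat F-F(\theta)|$ is at most each of the following:*

*(a)* $\ \bar\omega(k)+C\big(k\log d/n\big)^{1/2}$;

*(b)* $\ \omega(k)+C\big(k\log d/n\big)^{1/4}+C(d/n^2)^{1/4}$;

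*(c)* $\ \omega(k)+C\big(k/(n\log d)\big)^{1/8}+C(d/n^2)^{1/4}$, *provided $n\ge d^{1/2+\gamma}$.*

Appendix A contains the proof. The main step in (c) is that every point of $\mathcal C$ recovers $\theta^\downarrow$ in $\mathcal L_4$ with error $O((n\log d)^{-1/4})$.

**Remark 1.** Empirical characteristic functions were used to count nonzero means by Jin and Cai (2007) and Carpentier and Verzelen (2019). Recovering a parameter up to permutation, with a logarithmic gain, is also the approach of Valiant and Valiant (2011), Han et al. (2018) and Rigollet and Weed (2019). The added difficulty here is that $k$ may be polynomially smaller than $d$. The bias caused by the small coordinates must then be charged to their energy and not to their number.

### 2.3 Lower bounds and the characterization

**Theorem 3.** *Let $k\ge1$ be an integer.*

*(a) If $n\ge\log d$, then $\mathcal E_n\ge\omega(k)-C(n\log d/k)^{1/2}-Ck^{-1/4}$.*

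*(b) Let $\lambda=2n/\sigma^2$. If $k\le d/2$ and $\lambda^2e^{\lambda/k}\le d/10$, then $\mathcal E_n\ge\bar\omega(k)$.*

Part (a) rests on a masking argument. Any two collections of small coordinates with equal energy become indistinguishable after a random perturbation of small Euclidean norm. Such a perturbation barely changes $F$. Part (b) is a second moment calculation in the manner of Ingster et al. (2010). Both are proved in Appendix B.

Together, the two theorems give the main result.

**Theorem 4.** *Fix $\alpha,\gamma\in(0,1/2)$. There are $c_\alpha,C_\alpha>0$, depending only on $\alpha,\gamma,\sigma$, such that the following holds for every symmetric attack set. If $d^{1/2+\gamma}\le n\le d$, then*
$$
\omega(C_\alpha n\log d)-\alpha\ \le\ \mathcal E_n\ \le\ \omega(c_\alpha n\log d)+\alpha .
$$
*If $\log d\le n\le d^{1/2-\gamma}$, then*
$$
\bar\omega(C_\alpha n/\log d)\ \le\ \mathcal E_n\ \le\ \bar\omega(c_\alpha n/\log d)+\alpha .
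$$

Since $\omega(d)=0$, every symmetric attack has $n^*(\alpha)=O(d/\log d)$ for fixed $\alpha$.

**Remark 2.** Theorems 2–4 use only that $F$ is Lipschitz and that $F(\theta)=F(\theta^\downarrow)$. They hold for every such functional, with constants depending on its Lipschitz constant.

## 3 $\mathcal L_p$ ATTACKS

Let $K=\{z:\|z\|_p\le\epsilon\}$ with $1\le p\le\infty$. For $p\ne2$, define the effective dimension $s$ by
$$
\epsilon=s^{1/p-1/2}.
$$
A unit vector with $s$ equal nonzero entries lies on the boundary of $K$. For example, $s=\epsilon^{-2}$ when $p=\infty$, and $s=\epsilon^2$ when $p=1$. If $s\ll1$ or $s\gg d$, the attack is either negligible for all $\theta$ or overwhelming for all $\theta$.

**Theorem 5.** *There are constants $\alpha_0=\alpha_0(\sigma)>0$ and $A_0=A_0(\sigma,p)$ such that the following holds for fixed $\alpha\in(0,\alpha_0]$ and $\gamma\in(0,1/2)$. If $p=2$ and $\epsilon\le1/A_0$, then $n^*(\alpha)=\Theta(\sqrt d)$, and the upper bound holds for every $\epsilon$. If $p\ne2$ and $A_0\le s\le d/A_0$, then $n^*(\alpha)$ is as follows.*

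| | $s\le d^{1/2-\gamma}$ | $s\ge d^{1/2+\gamma}$ |
|---|---|---|
| $1\le p<2$ | $\Theta(\sqrt d)$ | $\Theta(s/\log d)$ |
| $2<p\le\infty$ | $\Theta(s\log d)$ | $\Theta(s/\log d)$ |

*For the remaining $s$, the value $n^*(\alpha)$ is within a factor $O(\log d)$ of $s+\sqrt d$ when $p<2$, and of $s$ when $p>2$. The implied constants depend on $\alpha,\gamma,\sigma,p$.*

For comparison, we record what learning costs.

**Proposition 6.** *In the setting of Theorem 5, suppose a procedure returns a linear rule with adversarial risk at most $F(\theta)+\alpha_0$, with probability at least $0.9$ for every $\theta$. Then $n\ge cd$ if $p\le2$, and $n\ge cs\log(d/s)$ if $p>2$.*

See Appendix C for both proofs. Under $\mathcal L_2$ attacks, and under $\mathcal L_1$ attacks of small radius, estimation is quadratically cheaper than learning. Under an $\mathcal L_\infty$ attack of radius $\sqrt{A_0/d}$, the cost of estimation rises from the clean value $\sqrt d$ to $d/\log d$.

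**Remark 3.** Even values of $p$ are exceptional in the estimation of $\mathcal L_p$ norms, because the $p$-th power is a polynomial (Lepski et al., 1999). They are not exceptional here. A mask of negligible energy can equalize all moments beyond the second, so $p=4$ is as hard as $p=\infty$.

## 4 ATTACKS WITHOUT SYMMETRY

The logarithmic saving in Theorem 4 can disappear for a general norm.

**Theorem 7.** *For every norm ball $K$, we have $n^*(\alpha)\le Cd/\alpha^2$ for $\alpha\le1$. There is a norm ball $K$ for which $n^*(\alpha_0)\ge cd$.*

The hard attack set is a random polytope with exponentially many vertices. The proof, in Appendix D, uses the soft covering idea of Wyner (1975).

## 5 CONCLUSION AND FUTURE WORKS

We characterized the sample complexity of estimating the optimal adversarial risk in two Gaussian models. In the worst case over the radius, it is of order $\sqrt d$ for Euclidean attacks and $d/\log d$ for all other $\mathcal L_p$ attacks. Over all norms, it is of order $d$.

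Three questions remain. First, in the window $s=d^{1/2\pm o(1)}$ our upper and lower bounds can differ by a factor $\log^2d$. Second, we treat the accuracy as a constant and do not claim the optimal dependence on it. Third, the upper bounds use a known isotropic covariance. The lower bounds carry over to larger models, but we do not know whether any saving is possible for $p\ne2$ when the covariance is unknown.

# APPENDIX

Section A proves Proposition 1 and Theorem 2. Section B proves Theorems 3 and 4. Section C treats $\mathcal L_p$ attacks, and Section D proves Theorem 7.

We often write a sorted vector in $\mathbb B$ as $(h,a)$, where the head $h$ holds the first $k$ entries. Every entry of the tail $a$ then lies in $[0,k^{-1/2}]$.

## A Proofs for the estimator

**Proof of Proposition 1.** The first identity in (1) is the theorem of Bhagoji et al. (2019) for two Gaussians and a norm ball. The second follows by exchanging the order in
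$$
\min_{z\in K}\max_w\{2w^\top(\theta-z)-\|w\|^2\}.
$$
For (2), the worst loss of $w$ is $(|y-w^\top x|+S(w))^2$, and $y-w^\top x\sim N(0,v^2-G)$.

We always have $G\le\|\theta\|^2\le1$. Comparing an optimal $w$ with $w=0$ gives $2S\le G$ in (1) and $S^2\le G$ in (2). Hence $S\le1$ and $G\ge0$, and the latter implies $\|w\|\le2$.

Distance to $K$ is 1-Lipschitz, which settles classification. In (2), the objective is $C$-Lipschitz in $G$ when $S\le1$, because $v^2-G\ge\sigma^2$. Also, $G$ is 4-Lipschitz in $\theta$ when $\|w\|\le2$. Evaluating the optimizer for $\theta$ at $\theta'$ gives $F(\theta')\le F(\theta)+C\|\theta-\theta'\|$. ∎

**Lemma 1.** *Let $\theta,\theta'\in\mathbb B$, $\eta=\|\theta^\downarrow_{1:k}-\theta'^\downarrow_{1:k}\|$ and $\zeta=\big|\|\theta\|^2-\|\theta'\|^2\big|$. Then*
$$
|F(\theta)-F(\theta')|\le\min\big\{2\bar\omega(k)+C\eta,\ \ 2\omega(k)+C\sqrt{\eta+\zeta}\big\}.
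$$

**Proof.** Write $\theta^\downarrow=(h,a)$ and $\theta'^\downarrow=(h',b)$, and let $h''$ be the entrywise maximum of $h$ and $h'$. The vectors $(h'',a)/(1+\eta)$ and $(h'',b)/(1+\eta)$ are sorted, lie in $\mathbb B$, and share a head. They are within $2\eta$ of $\theta^\downarrow$ and $\theta'^\downarrow$, respectively. This proves the first bound.

For the second, $\big|\|a\|^2-\|b\|^2\big|\le\zeta+2\eta$. Scaling the longer tail down to the length of the shorter therefore moves it by at most $\sqrt{\zeta+2\eta}$. The vectors remain sorted and now have equal length. ∎

The next lemma says that cosine sums determine a sorted vector in $\mathcal L_4$. Its bound does not involve $d$.

**Lemma 2.** *Let $a,b\in[0,\infty)^d$ be nonincreasing, with $\|a\|^2,\|b\|^2\le Q$ and $\|a-b\|_\infty\le R$, where $R\ge1$. If*
$$
\int_0^1\Big|\sum_j\{\cos(ta_j)-\cos(tb_j)\}\Big|\,dt\le\Delta,
$$
*then $\|a-b\|_4^4\le C(Q+R^7\Delta)$.*

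**Proof.** At most $2Q/R^4$ indices have $\max(a_j,b_j)>R^2$, and they contribute at most $2Q$. By symmetry, it remains to treat the set $J$ of indices with $b_j<a_j\le R^2$. For $j\in J$, direct integration gives
$$
(a_j-b_j)^4=96\iint_\Omega r^2\,\mathbf 1\{b_j<u-r,\ a_j>u+r\}\,dr\,du,
$$
where $\Omega=\{0<r<u\le R^2,\ r\le R\}$. Both $\{j:a_j>u+r\}$ and $\{j:b_j\ge u-r\}$ are initial segments. Hence
$$
\sum_{j\in J}(a_j-b_j)^4\le96\iint_\Omega r^2\big(\#\{j:a_j>u+r\}-\#\{j:b_j\ge u-r\}\big)_+\,dr\,du. \tag{6}
$$

*Smoothing the counts.* Let $\xi$ have density $\kappa(x)\propto(\sin(x/8)/x)^8$. Its characteristic function $\hat\kappa$ vanishes outside $[-1,1]$, and $\kappa(x)+|\kappa'(x)|\le C(1+|x|)^{-8}$. Define
$$
\psi_u(m)=P(|m+\xi|>u)-P(|\xi|>u).
$$
By Fourier inversion,
$$
P(|m+\xi|\le u)=\frac2\pi\int_0^1\frac{\sin(tu)}t\,\hat\kappa(t)\cos(tm)\,dt .
$$
It follows that $|\sum_j\{\psi_u(a_j)-\psi_u(b_j)\}|\le u\Delta$. The difference of counts in (6) is therefore at most $u\Delta+\sum_j\{e_{u,r}(a_j)+e_{u,r}(b_j)\}$, where
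$$
e_{u,r}(m)=\big(\mathbf 1\{m>u+r\}-\psi_u(m)\big)_++\big(\psi_u(m)-\mathbf 1\{m\ge u-r\}\big)_+ .
$$
The term $u\Delta$ contributes at most $CR^7\Delta$ to (6). It now suffices to show, for all $m\ge0$, that
$$
\iint_{0<r<u}r^2e_{u,r}(m)\,dr\,du\le Cm^2. \tag{7}
$$

*Case $m\le1$.* The function $\psi_u$ is even and vanishes at $0$. On $[-1,1]$,
$$
|\psi_u''(m)|\le|\kappa'(u-m)|+|\kappa'(u+m)|\le C(1+u)^{-8}.
$$
Thus $e_{u,r}(m)\le\mathbf 1\{u<m\}+Cm^2(1+u)^{-8}$. The integral in (7) is at most $m^4/12+Cm^2\le Cm^2$.

*Case $m>1$.* The definitions give
$$
e_{u,r}(m)\le P(|\xi|>u)+\mathbf 1\{r<|u-m|\}\,P(|\xi|\ge|u-m|).
$$
The integral in (7) is at most $\mathbb E\xi^4/12+\mathbb E\xi^4/6\le C\le Cm^2$. ∎

**Proof of Theorem 2.** *Coverage.* Suppose first that $Z\sim N(\sqrt N\theta,I_d)$, as in classification. Take $\vartheta=\theta$.

- The left side of (3) has mean at most $\sqrt{2\log(2d)}$.
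- The left side of (4) has mean at most $\sqrt{2d+4N}$.
- In (5), the summands are independent and centered, with variance at most $e^{W^2}=d^\gamma$. The left side has mean at most $d^{(1+\gamma)/2}$.

Markov's inequality gives $P(\theta\notin\mathcal C)\le C/C_1$.

In regression, $Z\mid\mathbf y\sim N(\sqrt N\theta,\ I_d-\theta\theta^\top/v^2)$. This density is at most $(1-\|\theta\|^2/v^2)^{-1/2}\le v/\sigma$ times that of $N(\sqrt N\theta,I_d)$, so the same bound holds. Moreover, $v^2N\sim\chi^2_n$. In both models, for large $C_1$, with probability at least $0.9$ we have $\theta\in\mathcal C$ and $cn\le N\le Cn$.

*Width.* On this event, the error is at most half the oscillation of $F$ on $\mathcal C$. Take $\vartheta,\vartheta'\in\mathcal C$ and define $\eta,\zeta$ as in Lemma 1. By (4), $\zeta\le C\sqrt d/n$. Sorting magnitudes is a contraction in $\mathcal L_\infty$, so (3) gives $\eta\le C\sqrt{k\log d/n}$. Lemma 1 yields (a) and (b).

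For (c), apply Lemma 2 to $a=W\sqrt N\vartheta^\downarrow$ and $b=W\sqrt N\vartheta'^\downarrow$. By (3) and (5), we may take
$$
Q=W^2N,\qquad R=C\log d,\qquad \Delta=2C_1d^{(1+\gamma)/2}.
$$
Since $N\ge cd^{1/2+\gamma}$, we have $R^7\Delta\le CQ$. Therefore
$$
\|\vartheta^\downarrow-\vartheta'^\downarrow\|_4^4\le C/Q\le C/(n\log d).
$$
Hölder's inequality gives $\eta\le C(k/(n\log d))^{1/4}$, and Lemma 1 yields (c). ∎

## B Proofs for the lower bounds

We use the method of two priors. Suppose the values of $F$ under one prior on $\mathbb B$ all exceed those under another by at least $2\alpha$. If the two mixture laws of the data are within $3/4$ in total variation, then $\mathcal E_n\ge\alpha$. Otherwise, an estimator would give a test whose two error probabilities sum to at most $0.2$.

Hiding a difference at high frequencies is a standard device in deconvolution (Fan, 1991). The next lemma bounds the energy needed to do so for an arbitrary pair of tails.

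**Lemma 3.** *Let $a,b\in[0,k^{-1/2}]^D$ be nonincreasing, with $\|a\|=\|b\|\le1$. Let $T>0$ satisfy $\delta:=T/\sqrt k\le1$. There are probability laws $\nu_a,\nu_b$ on $\mathbb R$ with these properties:*

1. *Their characteristic functions agree on $[-T,T]$.*
2. *Each has fourth moment at most $C/(kD)$.*
3. *If $\tilde a\sim\nu_a^{\otimes D}$, then $\mathbb E\|\tilde a^\downarrow-a\|^2\le C(\delta^2+k^{-1/2})$. The same holds for $b$.*

**Proof.** Let $\pi_a$ be the law of a uniformly chosen entry of $a$ with a random sign, and define $\pi_b$ likewise. Their moments of orders $0,1,2,3$ agree. Their fourth moments are at most $m_4:=\min\{k^{-2},(kD)^{-1}\}$.

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let $V$ be the Schwartz function with Fourier transform $\chi$. Set $V_T(x)=TV(Tx)$ and
$$
g=(\pi_a-\pi_b)*V_T .
$$
Expand $V_T(x-u)$ in $u$ to third order. The polynomial terms cancel, and $T|u|\le1$ on both supports. Hence $|g(x)|\le CT^5m_4(1+T|x|)^{-6}$, which gives
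$$
\int|g|\le C\delta^4,\qquad D\int x^2|g|\le C\delta^2,\qquad D\int x^4|g|\le C/k. \tag{8}
$$
Since $\int g=0$, the positive and negative parts of $g$ have the same mass $\beta$. Define
$$
\nu_a=\frac{\pi_a+g_-}{1+\beta},\qquad \nu_b=\frac{\pi_b+g_+}{1+\beta}.
$$
The Fourier transform of $(1+\beta)(\nu_a-\nu_b)$ is $(\hat\pi_a-\hat\pi_b)(t)\,(1-\chi(t/T))$. This proves property 1, and (8) proves property 2.

To sample $\tilde a$, draw $a'\sim\pi_a^{\otimes D}$. Then replace each entry independently, with probability $\beta/(1+\beta)$, by a draw from $g_-/\beta$. By (8),
$$
\mathbb E\|\tilde a-a'\|^2\le2\beta\|a\|^2+2D\int x^2|g|\le C\delta^2 .
$$
Let $M(t)$ and $M'(t)$ count the entries of $a$ and $a'$ with magnitude above $t$. Then $M'(t)$ is binomial with mean $M(t)\le t^{-2}$, so $\mathbb E|M'(t)-M(t)|\le1/t$. Consequently,
$$
\mathbb E\|a'^\downarrow-a\|^2\le\mathbb E\sum_j\big|(a'^\downarrow_j)^2-a_j^2\big|=\int_0^{k^{-1/2}}2t\,\mathbb E|M'(t)-M(t)|\,dt\le2k^{-1/2}.
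$$
Sorting magnitudes is a contraction in $\mathcal L_2$, so property 3 follows. ∎

**Lemma 4.** *Suppose the characteristic functions of $\nu$ and $\nu'$ agree on $[-T,T]$, and $T\tau\ge1$. Then*
$$
\mathrm{TV}\big(\nu*N(0,\tau^2),\ \nu'*N(0,\tau^2)\big)\le Ce^{-T^2\tau^2/16}.
$$

**Proof.** Rescale so that $\tau=1$. Let $\varphi$ be the standard normal density, and let $\varphi_1$ have Fourier transform $(1-\chi(2t/T))e^{-t^2/2}$. The two transforms agree for $|t|\ge T$, so $(\nu-\nu')*\varphi=(\nu-\nu')*\varphi_1$. The total variation is thus at most $\|\varphi_1\|_{L^1}$. By Cauchy–Schwarz and Plancherel,
$$
\|\varphi_1\|_{L^1}^2\le\pi\int(1+x^2)\varphi_1^2\le C\int_{|t|\ge T/2}(1+t^2)e^{-t^2}dt\le Ce^{-T^2/8}.\qquad∎
$$

**Proof of Theorem 3(a).** We may assume $D:=d-k\ge1$. Set
$$
T^2=320\,n\log d/\sigma^2,\qquad \delta=T/\sqrt k,\qquad \eta=C_2(\delta+k^{-1/4}),
$$
where $C_2$ is a large constant. Since $\omega(k)\le C$, the claim is trivial unless $\eta$ is below a small constant, which we assume.

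*Priors.* Take any sorted pair in the definition of $\omega(k)$, and multiply both vectors by $1-\eta$. This changes $F$ by at most $C\eta$. Call the results $(h,a)$ and $(h,b)$, and apply Lemma 3.

Let $\tilde\theta=(h,\tilde a)$ with $\tilde a\sim\nu_a^{\otimes D}$. By property 3 and Markov's inequality, $\|\tilde a^\downarrow-a\|\le\eta$ with probability at least $0.99$. On this event, $\tilde\theta\in\mathbb B$ and $|F(\tilde\theta)-F(h,a)|\le C\eta$. The first prior is the law of $\tilde\theta$ conditioned on this event. The second is built from $b$ in the same way.

Removing the conditioning changes each mixture by at most $0.01$ in total variation. It remains to compare the two mixtures.

*Classification.* The sufficient statistic $n^{-1}\sum_iy_ix_i$ has independent coordinates with noise variance $\sigma^2/n$. By Lemma 4, the unconditioned mixtures differ by at most $Cd\,e^{-T^2\sigma^2/(16n)}\le C/d$.

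*Regression.* Property 1 implies that $\nu_a$ and $\nu_b$ have equal second moments. Hence $\bar\sigma^2:=v^2-\mathbb E\|\tilde\theta\|^2$ is the same for both unconditioned priors. Property 3 gives $\mathbb E\|\tilde\theta\|^2\le1$ for large $C_2$, so $\bar\sigma\ge\sigma$.

Consider the auxiliary model whose noise variance is $\bar\sigma^2$ for every parameter in $\mathbb R^d$. Change the tail coordinates from $\nu_a$ to $\nu_b$ one at a time. When coordinate $j$ is changed, reveal the design matrix and all other coordinates. A sufficient statistic is then $\tilde\theta_j+N(0,\bar\sigma^2/\|X_j\|^2)$, where $X_j$ is the $j$-th column of the design.

Since $n\ge\log d$, we have $P(\|X_j\|^2>10n)\le e^{-3n}\le d^{-3}$. By Lemma 4, the two auxiliary mixtures differ by at most
$$
d\big(d^{-3}+Ce^{-T^2\sigma^2/(160n)}\big)\le C/d .
$$

Finally, for $\tilde\theta\in\mathbb B$, the true and auxiliary noise variances both lie in $[\sigma^2,v^2]$. By Pinsker's inequality, the corresponding sample laws differ by at most $C\sqrt n\,\big|\|\tilde\theta\|^2-\mathbb E\|\tilde\theta\|^2\big|$. Property 2 gives $\operatorname{Var}\|\tilde\theta\|^2\le C/k$. The average of this bound under either conditioned prior is therefore at most $C\sqrt{n/k}\le C\delta$.

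In both models, the total variation is at most $0.02+C/d+C\delta\le3/4$. Taking the supremum over the initial pair gives $\mathcal E_n\ge\omega(k)-C\eta$. ∎

**Proof of Theorem 3(b).** Take sorted vectors $(h,a),(h,b)\in\mathbb B$, and let $D=d-k$. Apply a uniformly random signed permutation to each tail. This leaves $F$ unchanged. We show that each mixture is close to the law $P_0$ of the data under $(h,0)$.

Let $L_a$ be the likelihood ratio of $(h,a)$ with respect to $P_0$. In classification and regression, respectively,
$$
\mathbb E_0L_aL_{a'}=\exp(n\,a^\top a'/\sigma^2),\qquad
\mathbb E_0L_aL_{a'}=(1-a^\top a'/\tau^2)^{-n}, \tag{9}
$$
where $\tau^2=v^2-\|h\|^2\ge\sigma^2+\|a\|^2$. To see the second identity, let $r$ be the response minus the contribution of the head. By Mehler's formula, the one-sample ratio is
$$
\sum_{l\ge0}(\|a\|/\tau)^lH_l(r/\tau)\,H_l(a^\top x_{\rm tail}/\|a\|),
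$$
where the $H_l$ are orthonormal Hermite polynomials. The one-sample cross moment is thus $\sum_l(a^\top a'/\tau^2)^l$.

For $|u|<1$, put $\phi=\operatorname{artanh}|u|\le|u|/(1-|u|)$. Then
$$
\tfrac12\{(1-u)^{-n}+(1+u)^{-n}\}=\cosh(n\phi)\cosh^n(\phi)\le\cosh(2n\phi).
$$
Let $\tilde a,\tilde a'$ be independent signed permutations of $a$. Their inner product has a symmetric law, and $u=\tilde a^\top\tilde a'/\tau^2$ gives $\phi\le|\tilde a^\top\tilde a'|/\sigma^2$. In both models, the chi-square divergence of the mixture from $P_0$ therefore satisfies
$$
1+\chi^2\le\mathbb E\cosh(\lambda\tilde a^\top\tilde a')=\mathbb E_\pi\prod_j\cosh(\lambda a_ja_{\pi(j)}),
$$
where $\pi$ is a uniform permutation.

The entries of a uniformly permuted vector are negatively associated (Joag-Dev and Proschan, 1983). In particular, the mean of a product of nonnegative increasing functions of distinct entries is at most the product of the means. Using $\cosh x\le1+x^2e^x/2$ for $x\ge0$, and $a_ja_l\le1/k$, we obtain
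$$
1+\chi^2\le\prod_j\Big(1+\frac{\lambda^2a_j^2e^{\lambda/k}}{2D}\Big)\le\exp\big(\lambda^2e^{\lambda/k}/d\big)\le e^{1/10}.
$$
Each mixture is within $0.17$ of $P_0$ in total variation. The method of two priors completes the proof. ∎

**Proof of Theorem 4.** In the first regime, use Theorem 2(c) with $k=\min\{d,\lfloor c_\alpha n\log d\rfloor\}$ and Theorem 3(a) with $k=\lfloor C_\alpha n\log d\rfloor$.

In the second, use Theorem 2(a) with $k=\lfloor c_\alpha n/\log d\rfloor$ and Theorem 3(b) with $k=\lfloor C_\alpha n/\log d\rfloor$. For large $C_\alpha$, the last choice gives $\lambda/k\le\gamma\log d$. Hence $\lambda^2e^{\lambda/k}\le4d^{1-\gamma}/\sigma^4\le d/10$, as required. ∎

## C Proofs for $\mathcal L_p$ attacks

Let $F_1=F(0)$ be the trivial risk, which is $1/2$ in classification and $v^2$ in regression. Let $F_0$ be the optimal clean risk at a unit vector, which is $\Phi(-1/\sigma)$ or $\sigma^2$. Put $\Gamma=F_1-F_0$.

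At a unit vector $\theta$, the clean risk of a linear rule $w$ is $\Phi(-w^\top\theta/(\sigma\|w\|))$ or $\sigma^2+\|w-\theta\|^2$. Choose $\alpha_0\le\Gamma/16$ so small that clean risk at most $F_0+2\alpha_0$ forces $w/\|w\|$, respectively $w$, to lie within $1/4$ of $\theta$.

**Lemma 5.** *There is $\rho=\rho(\sigma)\in(0,1)$ such that, for every norm ball $K$ and unit vector $\theta$:*

1. *if $S(\theta)\le\rho$, then $F(\theta)\le F_0+\alpha_0$;*
2. *if $\theta/\rho\in K$, then $F(\theta)\ge F_1-\alpha_0$.*

**Proof.** For the first claim, take $w=\theta$ in (1) or (2), so that $G=1$, and let $\rho$ be small. For the second, $\theta\in K$, which gives $F=1/2$ in classification. In regression, the optimal $w$ has $G\le2w^\top\theta\le2\rho S(w)\le2\rho$. Hence $F\ge v^2-2\rho$. ∎

**Proof of Theorem 5.** Let $1/p+1/q=1$, so that $S(w)=\epsilon\|w\|_q$.

*Upper bounds on $\omega$ and $\bar\omega$.* For $p=2$, rotation invariance gives $\omega(0)=0$. For $p\ne2$ and $k\ge s$, put $\delta=(s/k)^{|1/2-1/p|}\le1$. Take sorted vectors $\theta=(h,a)$ and $\theta'=(h,b)$, and let $w=(w_1,w_2)$ be optimal for $\theta$.

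If $p>2$, then $\|a\|_p\le k^{1/p-1/2}=\epsilon\delta$, so $w_2^\top a\le\delta S(w)\le\delta$. The rule $w'=(w_1,0)$ satisfies
$$
G(w',\theta')\ge G(w,\theta)-2\delta,\qquad S(w')\le S(w).
$$
If $p<2$, then $\epsilon\|b\|_q\le\epsilon k^{1/q-1/2}=\delta$. When $\|a\|=\|b\|$, the rule $w'=(w_1,b)$ satisfies
$$
G(w',\theta')\ge G(w,\theta),\qquad S(w')\le S(w)+\delta .
$$
In either case, (1) and (2) give $F(\theta')\le F(\theta)+C\sqrt\delta$. Exchanging $\theta$ and $\theta'$, we conclude that
$$
\omega(k)\le\bar\omega(k)\le C\sqrt\delta\quad(p>2),\qquad \omega(k)\le C\sqrt\delta\quad(p<2). \tag{10}
$$

*Lower bounds on $\omega$ and $\bar\omega$.* Let $u_m$ be the unit vector whose first $m$ entries equal $m^{-1/2}$. For $p\ne2$,
$$
S(u_m)=(m/s)^{1/2-1/p},\qquad S(u_m)\,u_m\in K .
$$
Choose $A\ge4$ with $(2/A)^{|1/2-1/p|}\le\rho$, and require $A_0\ge A$. Set $m=\lceil s/A\rceil$ and $m'=\lfloor As\rfloor\le d$. One of $u_m,u_{m'}$ meets the first condition of Lemma 5, and the other meets the second. Their risks therefore differ by at least $\Gamma/2$.

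These vectors have equal length, and their heads differ by at most $2\sqrt{Ak/s}$. By Lemma 1, there is $c_1>0$ such that
$$
\bar\omega(k)\ge\omega(k)\ge\Gamma/8\qquad\text{for }k\le c_1s. \tag{11}
$$
We also require $A_0\ge1/c_1$, so that $\lfloor c_1s\rfloor\ge1$.

For $p<2$ we have $S(u_d)\le\rho$. The same holds for $p=2$ if we take $A_0\ge1/\rho$. Applying Lemma 1 to $u_d$ and $0$ gives
$$
\bar\omega(\lceil\sqrt d\rceil)\ge\Gamma/8\qquad(p\le2). \tag{12}
$$

*Upper bounds on $n^*$.* By (10), some $k=O(s)$ with $k\le d$ makes the relevant approximation error at most $\alpha/2$. For $p=2$, take $k=0$.

- If $s\ge d^{1/2+\gamma}$, Theorem 2(c), with $\gamma/2$ in place of $\gamma$, gives $n^*=O(s/\log d)$.
- If $s<d^{1/2+\gamma}$ and $p>2$, Theorem 2(a) gives $n^*=O(s\log d)$.
- If $s<d^{1/2+\gamma}$ and $p<2$, Theorem 2(b) gives $n^*=O(s\log d+\sqrt d)$. For $p=2$ it gives $O(\sqrt d)$.

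*Lower bounds on $n^*$.* Recall that $\alpha\le\Gamma/16$ and that $\mathcal E_n$ is nonincreasing in $n$.

- If $s\ge d^{1/2-\gamma}$, then (11) and Theorem 3(a), with $k=\lfloor c_1s\rfloor$, give $n^*\ge cs/\log d$.
- If $s\le d^{1/2-\gamma}$, take the same $k$ and $n\le\gamma\sigma^2k(\log d)/2$. Then $\lambda^2e^{\lambda/k}\le Cd^{1-\gamma}\log^2d$. Theorem 3(b) gives $n^*\ge cs\log d$.
- If $p\le2$, then (12) and Theorem 3(b), with $k=\lceil\sqrt d\rceil$, give $n^*\ge c\sqrt d$.

These bounds cover all the stated cases. ∎

**Proof of Proposition 6.** Take $m=d$ if $p\le2$, and $m=\lceil s/A\rceil\le d/8$ if $p>2$. Every signed permutation $\theta$ of $u_m$ has $F(\theta)\le F_0+\alpha_0$. Clean risk is at most adversarial risk, so a successful output determines $\theta$ within distance $1/4$.

By the Varshamov–Gilbert bound and its constant-weight version, there are at least $\exp(cm\log(ed/m))$ such vectors at pairwise distance at least $1/\sqrt2$. The Kullback–Leibler divergence between any two of their sample laws is at most $2n/\sigma^2$. Fano's inequality gives $n\ge cm\log(ed/m)$. ∎

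## D Proof for attacks without symmetry

**Proof of Theorem 7.** With $Z,N$ as in Algorithm 1, the projection of $Z/\sqrt N$ onto $\mathbb B$ is within $C\sqrt{d/n}$ of $\theta$ with probability at least $0.9$. The upper bound follows because $F$ is $C$-Lipschitz.

For the lower bound, let $M=\lfloor e^{\rho^4d/4}\rfloor$. Draw $\vartheta_1,\dots,\vartheta_M$ independently and uniformly from the unit sphere, and set
$$
K=\rho^{-1}\operatorname{conv}\{\pm\vartheta_1,\dots,\pm\vartheta_M\}.
$$
This is almost surely a norm ball. By Lemma 5, $F(\vartheta_i)\ge F_1-\alpha_0$ for every $i$.

For any realization of $K$, a uniform unit vector $\theta$ satisfies
$$
P(S(\theta)>\rho)\le2Me^{-\rho^4d/2}\le0.01 .
$$
Outside this event, Lemma 5 gives $F(\theta)\le F_0+\alpha_0$.

Let $L_\theta$ be the likelihood ratio with respect to the parameter $0$, and let $\bar L$ be its average over the sphere. By (9) with an empty head, $\mathbb E_0L_\theta^2\le e^{n/\sigma^2}$ in both models. Independence of the $\vartheta_i$ gives
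$$
\mathbb E_\vartheta\,\mathbb E_0\Big|\frac1M\sum_{i=1}^ML_{\vartheta_i}-\bar L\Big|\le\big(e^{n/\sigma^2}/M\big)^{1/2}.
$$
For $n=\lfloor\sigma^2\rho^4d/8\rfloor$, the right side is at most $0.1$. Fix a realization for which $K$ is a norm ball and the inner expectation is at most $0.1$.

Take one prior uniform on the $\vartheta_i$. Take the other uniform on the sphere, conditioned on $S(\theta)\le\rho$. Their mixtures differ by at most $0.06$ in total variation, while their values of $F$ are separated by at least $\Gamma/2$. Hence $\mathcal E_n\ge\Gamma/4>\alpha_0$. ∎
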